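\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assum}[theo]{Assumption}
\newenvironment{proof}{\par\noindent{\it Proof:}\par}{\hfill$\square$\par\medskip}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}
\title{A short proof of Sharp Large Deviations\\ for empirical correlation coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Sharp Large Deviations of Truong and Zani for empirical
Pearson coefficients. It covers spherical and Gaussian samples, known and unknown
expectations, and developments of any order. The coefficient is written in terms of an
exponential variable and an independent uniform angle. Its tail is then given exactly by
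the Laplace transform of an elementary function which does not depend on the sample size,
and one Taylor expansion concludes. Neither the density nor the cumulant generating
function of the coefficient is used, and the Gaussian result holds for every correlation
$\rho\in\,]-1,1[$.
\end{abstract}

\section{Introduction}
The correlation $\rho=\mathrm{Cov}(X,Y)/\sqrt{\mathrm{Var}(X)\mathrm{Var}(Y)}$ of two real
random variables is usually estimated, from samples ${\bf X}=(X_1,\dots,X_n)$ and
${\bf Y}=(Y_1,\dots,Y_n)$ with empirical means $\bar X_n$ and $\bar Y_n$, by Pearson's
coefficient
\begin{equation}
r_n=\frac{\sum_{i=1}^n(X_i-\bar X_n)(Y_i-\bar Y_n)}
{\sqrt{\sum_{i=1}^n(X_i-\bar X_n)^2\sum_{i=1}^n(Y_i-\bar Y_n)^2}}\,.
\end{equation}
If the expectations are available, one may centre with them instead:
\begin{equation}
\tilde r_n=\frac{\langle{\bf X}-E({\bf X}),{\bf Y}-E({\bf Y})\rangle}
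{\|{\bf X}-E({\bf X})\|\,\|{\bf Y}-E({\bf Y})\|}\,.
\end{equation}
We treat both at once. Throughout, $n\geq3$ and
\[
(R_n,\nu)\quad\mbox{stands for either}\quad(r_n,\,n-2)\quad\mbox{or}\quad
(\tilde r_n,\,n-1).
\]
We also set
\begin{equation}\label{IK}
I_\rho(c)=\log\frac{1-\rho c}{\sqrt{(1-\rho^2)(1-c^2)}}\,,\qquad
K_\rho(c)=\frac{\sqrt{(1-\rho^2)(1-\rho c)}}{c-\rho}\,.
\end{equation}

The rate function $I_\rho$ appears in the work of Si \cite{Si} on Gaussian samples. Truong
and Zani \cite{TZ} obtained Sharp Large Deviations (SLD), that is, an equivalent and an
asymptotic development of $P(R_n\geq c)$. They treat spherical samples, and Gaussian
samples with $0\leq\rho\leq\rho_0=\sqrt{3+2\sqrt3}/3$, a range in which $I_\rho$ is convex.
Their proof, the only one we know of, uses the method of Bercu et al.\ \cite{BGL,BR}. It
starts from the exact density of $r_n$, develops the cumulant generating function by
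Laplace's method, changes the probability, and then bounds, develops and integrates a
characteristic function.

One could shorten that proof by applying Laplace's method directly to the density, at the
endpoint $c$. For $\rho\neq0$ this still rests on the formula of Fisher \cite{Fisher} and
Hotelling \cite{Hot} for the density, on a uniform development of its hypergeometric
factor, and on Stirling's series for its normalizing constant.

The proof given here needs none of these tools. We show that, for $c>\rho$ and every $n$,
\begin{equation}\label{exact}
P(R_n\geq c)=e^{-\nu I_\rho(c)}\int_0^\infty\nu e^{-\nu s}F(s)\,ds\,,
\end{equation}
where $F$ is an explicit function with values in $[0,1]$ which does not depend on $n$.
This identity comes from the rotation invariance of Gaussian vectors and the moments of the
$\chi^2$ distribution. The SLD of any order are then read from the expansion of $F$ at $0$.
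We recover in this way Theorems 2.3, 2.8, 3.3, 3.5 and 5.1 of \cite{TZ}. Three of these
statements are printed with an incorrect constant, and we indicate the corrections as we go.

Formula \eqref{exact} is deduced from a polar representation of $R_n$ (Proposition
\ref{polar}), whose ingredients are classical. The radial variable is a function of the
sphericity statistic of Mauchly \cite{Mau}, who found its law; the computation by moments
that we reproduce is the standard one (see \cite[Section 10.7]{And}). For $\rho=0$ the
representation reduces to Bailey's polar formula for Student's distribution \cite{Bai}. For
general $\rho$, the closest result we know is the representation of $r_n/\sqrt{1-r_n^2}$ by
one Gaussian and two $\chi$ variables, due to Elfving \cite{Elf} and Ruben \cite{Rub}. We
work in Fisher's coordinate $\artanh r$, whose link with hyperbolic geometry is discussed
by Bond and Richardson \cite{BoRi}. The last step is Watson's lemma (see \cite{Olv}). Our
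contribution is to combine these facts into \eqref{exact} and to derive the SLD from it.

Sections \ref{sectspher} and \ref{sectgauss} contain the SLD for spherical and Gaussian
samples, and the two propositions on which they rely are proved in Section \ref{proofs}.
Section \ref{further} gives the higher order terms and a bound valid for every $n$. The
form of Watson's lemma that we use is proved in an Appendix.

\section{Spherical distribution}\label{sectspher}
We write ${\bf 1}=(1,\dots,1)\in\mathbb R^n$.

\begin{assum}\label{spher}
The random vectors ${\bf X}$ and ${\bf Y}$ of $\mathbb R^n$ are independent, the law of
${\bf X}$ is invariant under orthogonal maps, and
$P({\bf X}=0)=P({\bf Y}\in\mathbb R{\bf 1})=0$. Statements about $\tilde r_n$ presuppose
that it is defined: the expectations exist and $P({\bf Y}=E({\bf Y}))=0$.
\end{assum}

\subsection{SLDP for $r_n$}
The spherical case is contained in the Gaussian one, by the following classical invariance
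property (see \cite[Theorems 1.5.7 and 5.1.1]{Muir}). We recall its proof in Section
\ref{proofinv}.

\begin{prop}\label{inv}
Under Assumption \ref{spher}, $R_n$ has the same law as when ${\bf X}$ and ${\bf Y}$ are
independent standard Gaussian vectors.
\end{prop}

\begin{theo}\label{thspher}
Under Assumption \ref{spher}, for $0<c<1$,
\begin{equation}\label{mainspher}
P(r_n\geq c)=\frac{(1-c^2)^{(n-2)/2}}{c\sqrt{2\pi n}}
\left(1+O\Big(\frac1n\Big)\right).
\end{equation}
\end{theo}
\begin{proof}
By Proposition \ref{inv}, this is the case $\rho=0$ of Theorem \ref{thgauss} below.
\end{proof}

\begin{rem}\rm
The constant is expressed in \cite{TZ} through $\lambda_c=c/(1-c^2)$ and
$\sigma_c^2=(1-c^2)^2/(1+c^2)$. Since $\sqrt{1+4\lambda_c^2}=(1+c^2)/(1-c^2)$, we have for
any $\beta$
\begin{equation}\label{dico}
\frac1{\lambda_c\sigma_c}\exp\left[-\frac14\log(1+4\lambda_c^2)
+\beta\log\frac{1+\sqrt{1+4\lambda_c^2}}2\right]=\frac{(1-c^2)^{1/2-\beta}}c\,.
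\end{equation}
With $\beta=3/2$, this identifies \eqref{mainspher} with \cite[Theorem 2.3]{TZ}. The
coefficient $-\frac14$ is misprinted as $-\frac12$ in that statement; it is correct in the
expression of $A_n$ in its proof.
\end{rem}

\subsection{Known expectation}
\begin{theo}\label{thspher2}
Under Assumption \ref{spher}, for $0<c<1$,
\begin{equation}\label{mainspher2}
P(\tilde r_n\geq c)=\frac{(1-c^2)^{(n-1)/2}}{c\sqrt{2\pi n}}
\left(1+O\Big(\frac1n\Big)\right).
\end{equation}
\end{theo}
\begin{proof}
By Proposition \ref{inv}, this is the case $\rho=0$ of Theorem \ref{thgauss2} below.
\end{proof}
Taking $\beta=1$ in \eqref{dico} shows that \eqref{mainspher2} gives
\cite[Theorem 2.8]{TZ}.

\section{Gaussian case}\label{sectgauss}
\begin{assum}\label{gauss}
The pairs $(X_i,Y_i)$, $1\leq i\leq n$, are independent copies of a Gaussian vector $(X,Y)$
with positive variances and correlation $\rho\in\,]-1,1[$.
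\end{assum}

\subsection{General case}
All that we need to know about the law of $R_n$ is the following representation, proved in
Section \ref{proofpolar}.

\begin{prop}\label{polar}
Under Assumption \ref{gauss}, let $a=\artanh\rho$. Almost surely $|R_n|<1$ and
\begin{equation}\label{rep}
\frac{R_n}{\sqrt{1-R_n^2}}=\sinh a\,\cosh D+\cosh a\,\sinh D\,\cos\Theta\,,
\end{equation}
where
\begin{itemize}
\item $D>0$, and $\log\cosh D$ has the exponential density $\nu e^{-\nu s}$ on
$]0,\infty[$,
\item $\Theta$ is uniform on $[0,2\pi[$ and independent of $D$.
\end{itemize}
\end{prop}

\begin{theo}\label{thgauss}
Under Assumption \ref{gauss}, for $-1<\rho<c<1$,
\begin{equation}\label{maingauss}
P(r_n\geq c)=\frac{K_\rho(c)\,e^{-(n-2)I_\rho(c)}}{\sqrt{2\pi n}}
\left(1+O\Big(\frac1n\Big)\right),
\end{equation}
where $I_\rho$ and $K_\rho$ are defined in \eqref{IK}.
\end{theo}
\begin{proof}
We argue for both values of $(R_n,\nu)$. Let $b=\artanh c$ and $d=b-a>0$. Then
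$\sinh b=c/\sqrt{1-c^2}$, and the addition formulas give
\begin{equation}\label{add}
\log\cosh d=I_\rho(c)\,,\qquad\tanh d=\frac{c-\rho}{1-\rho c}\,,\qquad
\frac{\cosh b}{\cosh a\,\cosh d}=\frac{1-\rho^2}{1-\rho c}\,.
\end{equation}
The right-hand side of \eqref{rep} equals
$\sinh(a+D)-2\cosh a\,\sinh D\,\sin^2(\Theta/2)$. Hence
\[
R_n\geq c\iff\sin^2\frac\Theta2\leq q(D)\,,\qquad\mbox{where}\quad
q(u)=\frac{\sinh(a+u)-\sinh b}{2\cosh a\,\sinh u}\quad(u>0).
\]
The number $q(u)$ has the sign of $u-d$. Moreover $q(u)<1$, because its denominator is
$\sinh(a+u)-\sinh(a-u)$ and $a-u<b$. So, given $D$, the event $\{R_n\geq c\}$ has
probability $0$ if $D<d$, and $\frac2\pi\arcsin\sqrt{q(D)}$ if $D\geq d$. We integrate with
respect to the exponential variable $\log\cosh D$, written as $I_\rho(c)+s$. This gives
formula \eqref{exact} with
\begin{equation}\label{F}
F(s)=\frac2\pi\arcsin\sqrt{Q(s)}\,,\qquad Q(s)=q\big(\arcosh(e^s\cosh d)\big).
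\end{equation}

It remains to expand $F$ at $0$. As $\cosh d>1$, the function $Q$ is analytic near $0$. We
have $Q(0)=0$ and, by \eqref{add},
\[
Q'(0)=\frac{q'(d)}{\tanh d}=\frac{\cosh b}{2\cosh a\,\cosh d\,\tanh^2d}
=\frac{K_\rho(c)^2}2>0\,.
\]
The functions $\sqrt{Q(s)/s}$ and $\arcsin(\sqrt v)/\sqrt v=1+v/6+\cdots$ thus extend
analytically to a neighborhood of $0$. Therefore, for small $s\geq0$,
\[
F(s)=\sum_{k\geq0}g_ks^{k+1/2}\,,\qquad g_0=\frac{\sqrt2}\pi K_\rho(c)\,.
\]
Since $F$ is bounded, Lemma \ref{watson} of the Appendix applies to \eqref{exact}: for
every $p\geq0$,
\begin{equation}\label{dev}
P(R_n\geq c)=e^{-\nu I_\rho(c)}\left[\sum_{k=0}^p
\frac{g_k\,\Gamma(k+\frac32)}{\nu^{k+1/2}}+O\Big(\frac1{\nu^{p+3/2}}\Big)\right].
\end{equation}
Finally $g_0\Gamma(\frac32)=K_\rho(c)/\sqrt{2\pi}$, and the case $p=0$, $\nu=n-2$ gives
\eqref{maingauss}.
\end{proof}

\begin{rem}\rm
For $0\leq\rho\leq\rho_0$, Theorem 3.3 of \cite{TZ} gives the factor in front of
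$e^{-nI_\rho(c)}/\sqrt{2\pi n}$ as
\[
\frac{\overline g_\rho(r_0(\lambda_c))}
{\lambda_c\sigma_c\sqrt{|\overline h''(r_0(\lambda_c))|}}\,,\qquad
\overline g_\rho(r)=\frac{(1-\rho r)^{3/2}}{\sqrt{1-\rho^2}\,(1-r^2)^2}\,.
\]
In that notation $\overline h''=-I_\rho''$, the function $r_0$ is the inverse of $I_\rho'$,
$r_0(\lambda_c)=c$ and $\sigma_c^2=r_0'(\lambda_c)$. Thus
$\sigma_c^2|\overline h''(c)|=1$ and
$\lambda_c=I_\rho'(c)=\frac{c-\rho}{(1-\rho c)(1-c^2)}$. The factor is therefore
\[
\frac{(1-\rho c)^{5/2}}{(c-\rho)(1-c^2)\sqrt{1-\rho^2}}=K_\rho(c)\,e^{2I_\rho(c)}\,,
\]
in agreement with \eqref{maingauss}.
\end{rem}

\subsection{Known expectations}
\begin{theo}\label{thgauss2}
Under Assumption \ref{gauss}, for $-1<\rho<c<1$,
\begin{equation}
P(\tilde r_n\geq c)=\frac{K_\rho(c)\,e^{-(n-1)I_\rho(c)}}{\sqrt{2\pi n}}
\left(1+O\Big(\frac1n\Big)\right).
\end{equation}
\end{theo}
\begin{proof}
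Take $p=0$ and $\nu=n-1$ in \eqref{dev}.
\end{proof}
Theorem 3.5 of \cite{TZ} concerns the case $\rho=0$. Its printed constant, which contains
$\log(1-4\lambda_c^2)$, is undefined for $\lambda_c\geq1/2$ and disagrees with
\cite[Theorem 2.8]{TZ}, although the latter applies to the centred sample. The correct
formula is \eqref{mainspher2}.

\section{Proofs}\label{proofs}
In both proofs we write
\begin{equation}\label{cos}
R_n=\frac{\langle x,y\rangle}{\|x\|\,\|y\|}\,,\qquad x,y\in\mathbb R^{\nu+1}.
\end{equation}
For $\tilde r_n$ we take $x={\bf X}-E({\bf X})$ and $y={\bf Y}-E({\bf Y})$. For $r_n$ we
take the orthogonal projections of ${\bf X}$ and ${\bf Y}$ on ${\bf 1}^\perp$, expressed in
a fixed orthonormal basis of this hyperplane.

\subsection{Proof of Proposition \ref{inv}}\label{proofinv}
The expectation of ${\bf X}$ vanishes when it exists. Hence $R_n$ depends on ${\bf X}$ only
through ${\bf X}/\|{\bf X}\|$, which is uniform on the unit sphere and independent of
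${\bf Y}$. We may therefore suppose that ${\bf X}$ is standard Gaussian. Then $x$ is
standard Gaussian and independent of $y$, and $y\neq0$ almost surely. By rotation
invariance, the conditional law of \eqref{cos} given $y$ does not depend on $y$. So we may
take ${\bf Y}$ standard Gaussian as well.\hfill$\square$

\subsection{Proof of Proposition \ref{polar}}\label{proofpolar}
Standardizing $X$ and $Y$ does not change $R_n$. Once this is done, $X+Y$ and $X-Y$ are
independent and centred, with variances $2(1+\rho)$ and $2(1-\rho)$. Consequently
\begin{equation}\label{lin}
x=\sqrt{\tfrac{1+\rho}2}\;\xi+\sqrt{\tfrac{1-\rho}2}\;\eta\,,\qquad
y=\sqrt{\tfrac{1+\rho}2}\;\xi-\sqrt{\tfrac{1-\rho}2}\;\eta\,,
\end{equation}
where $\xi$ and $\eta$ are independent standard Gaussian vectors of $\mathbb R^{\nu+1}$.
Let
\[
S=\|\xi\|^2+\|\eta\|^2\,,\qquad\Delta=\|\xi\|^2\|\eta\|^2-\langle\xi,\eta\rangle^2\,,
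\]
\[
W=\frac1S\sum_{j=1}^{\nu+1}(\xi_j+i\eta_j)^2
=\frac{\|\xi\|^2-\|\eta\|^2+2i\langle\xi,\eta\rangle}S\,.
\]
Then $1-|W|^2=4\Delta/S^2$, and $0<|W|<1$ almost surely because $\nu+1\geq2$. We define $D$
and $\Theta$ by
\[
W=e^{i\Theta}\tanh D\,,\qquad\mbox{so that}\qquad\cosh D=\frac S{2\sqrt\Delta}\,.
\]

\noindent{\it The identity.} From \eqref{lin},
$\langle x,y\rangle=\frac S2(\rho+\mathrm{Re}\,W)$. The $2\times2$ matrix of \eqref{lin} has
determinant $-\sqrt{1-\rho^2}$, so the Gram determinant
$\|x\|^2\|y\|^2-\langle x,y\rangle^2$ equals $(1-\rho^2)\Delta>0$. Hence $|R_n|<1$ and
\[
\frac{R_n}{\sqrt{1-R_n^2}}=\frac{\langle x,y\rangle}{\sqrt{(1-\rho^2)\Delta}}
=\frac{\rho\cosh D+\sinh D\,\cos\Theta}{\sqrt{1-\rho^2}}\,,
\]
which is \eqref{rep}.

\medskip
\noindent{\it The law of $\Theta$.} For real $\alpha$, multiplying $\xi+i\eta$ by
$e^{i\alpha}$ preserves its law and multiplies $W$ by $e^{2i\alpha}$. The law of $W$ is thus
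rotation invariant, so $\Theta$ is uniform and independent of $D$.

\medskip
\noindent{\it The law of $D$.} Conditioning on $\xi$ shows that
$\Delta=\|\xi\|^2\,\mathrm{dist}(\eta,\mathbb R\xi)^2$ is the product of independent
$\chi^2_{\nu+1}$ and $\chi^2_\nu$ variables. The variable $S$ is $\chi^2_{2\nu+2}$. It is
independent of $D$, which depends only on the direction of the standard Gaussian vector
$(\xi,\eta)$. Recall that the $k$-th moment of $\chi^2_m$ is $m(m+2)\cdots(m+2k-2)$. Taking
$k$-th moments in $4\Delta=S^2(\cosh D)^{-2}$, we get for every integer $k\geq1$
\[
E\big((\cosh D)^{-2k}\big)=\frac{4^kE(\Delta^k)}{E(S^{2k})}
=\frac{4^k\,\nu(\nu+1)\cdots(\nu+2k-1)}{4^k\,(\nu+1)(\nu+2)\cdots(\nu+2k)}
=\frac\nu{\nu+2k}\,.
\]
These are the moments of $e^{-2T}$ when $T$ has density $\nu e^{-\nu s}$. A law on $[0,1]$
is determined by its moments, so $\log\cosh D$ has the law of $T$.\hfill$\square$

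\section{Further results}\label{further}
\subsection{Any order development}
The higher order terms are already contained in \eqref{dev}.

\begin{theo}\label{any}
Suppose that Assumption \ref{gauss} holds, or that Assumption \ref{spher} holds and put
$\rho=0$. Let $\rho<c<1$. For each of the two choices of $(R_n,\nu)$, there are real numbers
$(\delta_{c,k})_{k\geq1}$, depending only on $c$ and $\rho$, such that for every $p\geq0$
\begin{equation}\label{anyorder}
P(R_n\geq c)=\frac{K_\rho(c)\,e^{-\nu I_\rho(c)}}{\sqrt{2\pi n}}
\left[1+\sum_{k=1}^p\frac{\delta_{c,k}}{n^k}+O\Big(\frac1{n^{p+1}}\Big)\right].
\end{equation}
\end{theo}
\begin{proof}
By Proposition \ref{inv}, it is enough to treat the Gaussian case. Write $\nu=n-j$ with
$j\in\{1,2\}$, and expand each factor $\nu^{-k-1/2}=n^{-k-1/2}(1-j/n)^{-k-1/2}$ of
\eqref{dev} by the binomial series.
\end{proof}
This contains \cite[Theorem 5.1]{TZ}. In that statement the factor $e^{R_0(\lambda_c)}$ has
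to be normalized so as to match the first order results: with the definition
$R_0=\log c_0$ given there, it is too large by a factor $\sqrt{2\pi}$. The condition $c>\rho$
is implicit there, and is necessary since $r_n$ is asymptotically normal around $\rho$.

\subsection{A finite sample bound and the case $|\rho|>\rho_0$}
It is left undecided in \cite{TZ} whether $I_\rho$ remains the rate function when it is not
convex. The representation \eqref{rep} shows that it does.

\begin{prop}
Under Assumption \ref{gauss}, for every $n\geq3$ and $s\geq0$,
\begin{equation}\label{bound}
P\big(I_\rho(R_n)\geq s\big)\leq e^{-\nu s}\,.
\end{equation}
Moreover, $(R_n)_n$ satisfies a large deviation principle on $]-1,1[$ with speed $n$ and
rate function $I_\rho$.
\end{prop}
\begin{proof}
By \eqref{rep}, $\sinh(\artanh R_n)$ lies between $\sinh(a-D)$ and $\sinh(a+D)$. Thus
\[
I_\rho(R_n)=\log\cosh(\artanh R_n-a)\leq\log\cosh D\,,
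\]
which proves \eqref{bound}. The large deviation upper bound for a closed set $A$ follows by
taking $s=\inf_AI_\rho$.

Let $U$ be open and $c\in U$ with $c>\rho$. Choose $c'>c$ such that $[c,c']\subset U$. Since
$I_\rho(c')>I_\rho(c)$, formula \eqref{dev} gives $P(c\leq R_n<c')\sim P(R_n\geq c)$, whence
\[
\liminf_{n\to\infty}\frac1n\log P(R_n\in U)\geq-I_\rho(c)\,.
\]
Changing $Y$ into $-Y$ gives the same inequality for $c\in U$ with $c<\rho$. By continuity,
$I_\rho$ has the same infimum on $U\setminus\{\rho\}$ as on $U$, and the lower bound follows.
\end{proof}

\appendix
\section{Appendix: Watson's lemma}
We only need the following elementary case of Watson's lemma; the general statement is in
\cite[Chapter 3]{Olv}.

\begin{lem}\label{watson}
Let $F$ be bounded and measurable on $[0,\infty[$, and equal to a convergent series
$\sum_{k\geq0}g_ks^{k+1/2}$ for small $s\geq0$. Then for every $p\geq0$, as $\nu\to\infty$,
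\[
\int_0^\infty\nu e^{-\nu s}F(s)\,ds=\sum_{k=0}^p
\frac{g_k\,\Gamma(k+\frac32)}{\nu^{k+1/2}}+O\Big(\frac1{\nu^{p+3/2}}\Big).
\]
\end{lem}
\begin{proof}
There is a constant $C_p$ such that
$\big|F(s)-\sum_{k=0}^pg_ks^{k+1/2}\big|\leq C_ps^{p+3/2}$ for all $s\geq0$. Indeed, this
holds near $0$ because the series converges, and away from $0$ because $F$ is bounded. Now
integrate, using $\int_0^\infty\nu e^{-\nu s}s^\beta ds=\Gamma(\beta+1)\nu^{-\beta}$.
\end{proof}

\end{document}
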